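\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sep}{\operatorname{sep}}

\title{Random grouping for minimax estimation of item parameters\\
in the 2PL model with self-selected responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Rasch model, pairing two responses of one user removes that user's
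parameter, whichever items the user chose to answer. We determine what
survives of this property in the two-parameter logistic (2PL) model in which
every user also has an unknown discrimination. Suppose that each of $n$ users
answers $k$ of $m$ items, let $p=k/m$, and let the traits of a user depend
arbitrarily on the items answered. For a large and well-spread item bank, the
item parameters are not identified when $k\le3$. For every fixed $k\ge4$,
their minimax $\ell_\infty$ error has exact order
\[
\Big(\frac{\log m}{np}\Big)^{1/(2+\gamma_k)},\qquad
\gamma_k=\frac{k-1}{\binom{k}{\lfloor k/2\rfloor}-1}.
\]
The exponent is $5/13$ for four responses and exceeds $0.49$ for ten. A
polynomial-time estimator attains this rate with no prior on the users, and
the lower bound holds under arbitrarily mild self-selection. Under
Erd\H{o}s--R\'enyi sampling with two responses per user on average, every
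exponent below $1/2$ is attainable and $1/2$ is not. The estimator replaces
pairing by a divided difference taken over all response patterns with the same
total score.
\end{abstract}

\section{Introduction}

Item response theory (IRT) explains answers to tests, surveys and rating
requests through latent traits of the respondents (users) and of the questions
(items). Its simplest model, due to \citet{rasch}, has a special property:
given a user's total score, the responses do not depend on the user's trait.
Items can therefore be calibrated without a model for who answers what.
\citet{ym} turn this property into a finite-sample guarantee by splitting each
user's responses into disjoint random pairs. With $n$ users, $m$ items and
sampling rate $p$, their estimator has $\ell_\infty$ error of order
$\sqrt{\log(n)/(np)}$, even if a typical user gives only two responses.

Users also differ in how sharply they tell items apart. The two-parameter
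logistic (2PL) model with user discrimination allows for this. The response of
user $t$ to item $i$ obeys
\begin{equation}\label{eq:model}
\P[X_{ti}=1]=\frac{1}{1+\exp\big(a_t(\zeta_t-\ts_i)\big)},
\end{equation}
where $a_t>0$ and $\zeta_t$ are unknown traits of the user. With the two sides
exchanged, \eqref{eq:model} is the model of \citet{birnbaum}, and $\ts$ is then
the vector of abilities. \citet[Section~5]{ym} pose the extension of random
pairing to \eqref{eq:model} as an open problem, and suggest a prior on $a_t$ as
one possible route. Estimating $\ts$ without a prior meets three obstacles.
\begin{itemize}
\item \textbf{No usable sufficient statistic.} The statistic that removes $a_t$
is $\sum_i\ts_iX_{ti}$. It involves the very parameters to be estimated, and
for generic $\ts$ it determines the whole response pattern.
\item \textbf{Sparse observations.} A bounded number of responses does not
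allow $(a_t,\zeta_t)$ to be estimated, so the theory of joint likelihood
methods does not apply.
\item \textbf{Self-selection.} Responses are often sparse because users choose,
or are given, items that suit them. Different items then face different
populations, and methods that integrate over one common population are
misspecified. The pairing identity of the Rasch model is immune to this, since
it holds for each user separately.
\end{itemize}
This leads to the question studied here.

\medskip
\emph{How accurately can the item parameters of the 2PL model be estimated from
a few responses per user, when the traits of a user may depend arbitrarily on
the items answered?}

\subsection{Main contributions}

We answer the question up to constant factors for large item banks whose
parameters are spread over an interval.
\begin{itemize}
\item We construct a polynomial-time \emph{random grouping} estimator. With
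$k\ge4$ responses per user and $p=k/m$, its $\ell_\infty$ error is
$O\big((\log(m)/(np))^{1/(2+\gamma_k)}\big)$, where
$\gamma_k=(k-1)/\big(\binom{k}{\lfloor k/2\rfloor}-1\big)$.
\item We prove a matching lower bound, logarithm included, for every $k\ge4$.
It holds even when selection changes the law of the users by an arbitrarily
small constant factor. For $k\le3$ the item parameters are not identified.
\item Under the Erd\H{o}s--R\'enyi sampling of \citet{ym}, with their condition
$mp\ge2$, the estimator achieves any prescribed exponent below $1/2$. Under
self-selection the exponent $1/2$ is unattainable whenever $mp$ is bounded.
\end{itemize}
Thus calibration with no model for the users remains possible outside the Rasch
model. Its price is a loss in the exponent that decays exponentially in the
number of responses per user.

\subsection{Prior art}

\paragraph{Item estimation from sparse responses.}
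The use of disjoint random groups comes from \citet{ym}. Their recent work
\citep{ym2} extends the entrywise theory of pairwise comparisons to general
graphs and applies it again to the Rasch model. Guarantees for logistic factor
models based on the joint likelihood \citep{davenport,clz} need a growing number
of responses per user. \citet{cao} recover item factors from two observations
per user, in a linear model with sampling independent of the users.
\citet{jin} fit user-specific accuracies in pairwise comparisons jointly with
the item scores. We know of no earlier rate of convergence for
\eqref{eq:model} with a bounded number of self-selected responses.

\paragraph{Binary panels with fixed effects.}
Our assumption on the users is the fixed-effects assumption of econometrics,
and we borrow several ideas from that literature. Restrictions on the sign of a
contrast go back to \citet{manski}, and typically give cube-root rates
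\citep{kp}. The contrast between the patterns $1100$ and $0011$ appears, for a
known regressor with individual slopes, in \citet[Section~2.3.2]{dhw}.
Localizing near designs where fixed effects cancel is the method of
\citet{hk}. Functions of the outcome whose mean vanishes, exactly or nearly,
for all fixed effects are the subject of functional differencing
\citep{bonhomme,dw}; see also \citet{ddm}. Perturbing the mixing law to defeat
an estimator follows \citet{chamberlain}. What is new here is the exact rate,
together with an estimator attaining it when the quantities on which one must
localize are themselves the $m$ unknowns.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $|x|=\sum_jx_j$ for a binary vector $x$. For a
tuple $I$ of indices, $\theta_I$ is the corresponding subvector. Unless stated
otherwise, the constants $c,C>0$ and those hidden in $O(\cdot)$, $\lesssim$ and
$\asymp$ depend only on $k$ and on the constant $\kappa$ introduced below.

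\section{Problem setup and new estimator}

\subsection{Problem setup}\label{sec:setup}

Fix $\kappa\ge4$ and let $m\ge2$. User $t\in[n]$ answers a set $S_t\subset[m]$
of items. Given all sets and all traits, the responses are independent and
follow \eqref{eq:model}. We observe the sets and the responses.

\paragraph{Users.}
The triples $(a_t,\zeta_t,S_t)$ are independent across $t$, with
$a_t\in[1/\kappa,\kappa]$ and $|\zeta_t|\le\kappa$. The dependence between
$(a_t,\zeta_t)$ and $S_t$ is unrestricted and may change with $t$. The traits
may be fixed numbers, or any function of $S_t$.

\paragraph{Sampling.}
The marginal law of $S_t$ has density in $[1/\kappa,\kappa]$ with respect to one
of two reference laws. In the \emph{fixed-size design} the reference is uniform
on the $k$-subsets of $[m]$, and we put $p=k/m$. In the \emph{Erd\H{o}s--R\'enyi
design} it includes each item independently with probability $p$, where
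$mp\ge2$.

\paragraph{Items.}
An increasing affine change of $\ts$ can be absorbed by the traits, so we choose
the scale on which the items fill $[0,1]$. For $r\in[\log^2(m)/m,1]$, let
$\Theta(r)$ be the set of $\theta\in[0,1]^m$ such that
\begin{equation}\label{eq:spread}
m|E|/\kappa\le\#\{i:\theta_i\in E\}\le\kappa m|E|
\quad\text{for every interval $E\subset[0,1]$ of length $|E|\ge r$.}
\end{equation}
We assume $\ts\in\Theta(r)$. By the Chernoff bound, independent draws from a
density with values in $[2/\kappa,\kappa/2]$ satisfy this for $r=\log^2(m)/m$
with probability tending to one.

Finally, for $k\ge4$ we put
\[
M=\binom{k}{\lfloor k/2\rfloor},\qquad
\gamma=\gamma_k=\frac{k-1}{M-1},\qquad
\delta=\Big(\frac{\log m}{np}\Big)^{1/(2+\gamma)}.
\]
In the Erd\H{o}s--R\'enyi design, $k\ge4$ is a tuning parameter.

\subsection{Random grouping estimator}

The estimator is given in Algorithms~\ref{alg:main} and~\ref{alg:round}. It cuts
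each user's items into \emph{groups}, which are ordered $k$-tuples
$I=(i_1,\dots,i_k)$. We write $X_I\in\{0,1\}^k$ for that user's responses to the
group. Two kinds of statistics are computed from a group; their means are
derived in Section~\ref{sec:basic}.

\paragraph{Contrasts with a known sign.}
Let $\Lambda_I(\theta)=\theta_{i_1}+\theta_{i_2}-\theta_{i_3}-\theta_{i_4}$.
When $X_I=x$, put
\[
U=x_1-x_2,\qquad Y=x_1x_2(1-x_3)(1-x_4)-(1-x_1)(1-x_2)x_3x_4 .
\]
For every user, the means of $U$ and $Y$ are positive multiples of
$\ts_{i_1}-\ts_{i_2}$ and of $\Lambda_I(\ts)$. So $U$ orders items, and $Y$
compares distances in different parts of the scale.

\paragraph{Divided differences over response patterns.}
Let $\mathcal X=\{x\in\{0,1\}^k:|x|=\lfloor k/2\rfloor\}$, listed in a fixed
order. It has $M$ elements. For $y\in\R^k$ and $x\in\mathcal X$ define the
polynomials
\begin{equation}\label{eq:weights}
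V(y)=\prod_{x'<x''}\ip{x'-x''}{y},\qquad
w_x(y)=\frac{V(y)}{\prod_{x'\ne x}\ip{x-x'}{y}},\qquad
v(y)=\sum_{x\in\mathcal X}w_x(y)\,x\in\R^k,
\end{equation}
where the products run over $\mathcal X$. Put $w_x=0$ for $x\notin\mathcal X$.
On $\mathcal X$, the probability of a pattern is proportional to
$\exp(a_t\ip{x}{\ts_I})$. Up to the factor $V$, the $w_x$ are the weights of the
divided difference at the $M$ nodes $\ip{x}{y}$. If $y$ is an affine image of
$\ts_I$, they cancel the first $M-1$ Taylor terms of this exponential, whatever
$a_t$ is.

\paragraph{Where the exponent comes from.}
Suppose that the items of a group lie in a window of width $\eta$, and that the
weights are computed from estimates with error $\eps$. The mean of $w_{X_I}$
then has a signal of order $\eps$ and a bias of order $\eta^{M-1}$. This allows
$\eta\asymp\eps^{1/(M-1)}$. An item belongs to about
$np\,\eta^{k-1}\asymp np\,\eps^{\gamma}$ such groups, and it needs
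$\log(m)/\eps^2$ of them. The two numbers balance at $\eps\asymp\delta$.

\begin{algorithm}[t]
\caption{Random grouping estimator}\label{alg:main}
If $C_0(\delta+r)>\eps_0$, return $\hth=0$. Otherwise:
\begin{enumerate}
\item Order each $S_t$ at random and cut it into $\lfloor|S_t|/k\rfloor$
disjoint groups.
\item From half of the users, compute the pilot estimate $\hth$ of
Section~\ref{sec:pilot}. Set $\eps=\eps_0$.
\item While $\eps\ge C_0(\delta+r)$, update $\hth$ by
Algorithm~\ref{alg:round} and halve $\eps$. Return $\hth$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{One round of refinement, given $\hth\in[0,1]^m$ and $\eps$}
\label{alg:round}
Put $\eta=1/\lceil(\beta\eps)^{-1/(M-1)}\rceil$, $\ell=\rho\eta$, $L=1/\ell-1$
and $h=C_1\rho\eps$. A \emph{batch} consists of
$n'=\lceil C_2\log(m)/(p\eps^{2+\gamma})\rceil$ users not used before.
\begin{enumerate}
\item \emph{Local step.} Partition $[0,1]$ into intervals of length $\eta$. The
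items with $\hth_i$ in one interval form a \emph{window} $W$; let $z$ be its left
endpoint. Start from $\vartheta=\hth$. Repeat $T$ times, each time with a new
batch: for all windows $W$ and all $i\in W$ simultaneously, add $\tau G_i$ to
$\vartheta_i$, where
\[
G_i=\frac{1}{n'p\eta^{k-1}}\sum_{\text{groups }I\subset W}\ \sum_{j:\,i_j=i}
w_{X_I}(\tilde y_I)\,v_j(\tilde y_I),\qquad
\tilde y_i=\frac{\vartheta_i-z}{\eta}.
\]
\item \emph{Global step.} Subdivide into intervals of length $\ell$, and let the
\emph{cells} $\mathcal C_0,\dots,\mathcal C_L$ be the sets of items with
$\hth_i$ in them, from left to right. For $0<b<L$ put $(b^-,b^+)=(0,2b)$ if
$2b\le L$, and $(b^-,b^+)=(2b-L,L)$ otherwise.
\begin{enumerate}
\item Take a new batch. For $u\in h\mathbb Z$ with $|u|\le C_1\eps$, let
$\bar Y(b,u)$ be the average of $Y$ over the groups with
$(i_1,i_2,i_3,i_4)\in
\mathcal C_{b^-}\times\mathcal C_{b^+}\times\mathcal C_b\times\mathcal C_b$ and
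$|\Lambda_I(\vartheta)+u|\le h$. Let $\hat u_b$ minimize $|\bar Y(b,u)|$.
\item Solve $\hat d_{b^-}+\hat d_{b^+}-2\hat d_b=\hat u_b$ for $0<b<L$, with
$\hat d_0=\hat d_L=0$.
\item Add $\hat d_b$ to $\vartheta_i$ for $i\in\mathcal C_b$. Return this vector,
rescaled affinely to have minimum $0$ and maximum $1$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The tuning constants depend only on $k$ and $\kappa$. They are chosen in the
order $\tau,C_1,\rho,T,\beta,C_2,\eps_0,C_0$, and $1/\rho$ is an integer. If some
step is undefined, for instance because an average is empty, the algorithm
returns $0$.

\section{Main results}

Section~\ref{sec:rate} gives the minimax rate for the fixed-size design.
Section~\ref{sec:er} treats Erd\H{o}s--R\'enyi sampling, and
Section~\ref{sec:ident} shows when the item parameters cannot be identified.
The proofs are in Appendix~\ref{sec:analysis}.

\subsection{Minimax $\ell_\infty$ error}\label{sec:rate}

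\begin{theorem}\label{thm:upper}
Fix $k\ge4$ and consider either design of Section~\ref{sec:setup}.
Algorithm~\ref{alg:main} takes a number of operations polynomial in $n$ and $m$.
With probability at least $1-m^{-10}$,
\[
\|\hth-\ts\|_\infty\le
C\Big[\Big(\frac{\log m}{np}\Big)^{1/(2+\gamma_k)}+r\Big].
\]
\end{theorem}

The lower bound needs only a small part of the model. For $\nu\in(0,1)$, call the
selection \emph{$\nu$-mild} if the users are identically distributed and the law
of $(a_t,a_t\zeta_t,S_t)$ has density in $[1-\nu,1+\nu]$ with respect to the
product of the uniform law on $[1,2]\times[0,1]$ and the reference law of $S_t$.
Below, a supremum runs over $\ts\in\Theta(r)$ and all $\nu$-mild selections, and
an infimum runs over all estimators.

\begin{theorem}\label{thm:lower}
Fix $k\ge4$ and $\nu\in(0,1)$, and consider the fixed-size design. There are
$c,m_0>0$, depending only on $k$ and $\nu$, such that for $m\ge m_0$ and
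$np\ge\log m$,
\[
\inf_{\hth}\,\sup\ \P\Big[\|\hth-\ts\|_\infty\ge
c\Big(\frac{\log m}{np}\Big)^{1/(2+\gamma_k)}\Big]\ge\frac12 .
\]
\end{theorem}

\paragraph{Minimax optimality.}
The two theorems match whenever $r\lesssim\delta\le1$, that is, whenever the bank
is spread out at the resolution to which it can be estimated. For
$r=\log^2(m)/m$ this includes the whole range $\log m\le np\le m^2$. Some of the
exponents are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$&4&5&6&8&10\\\hline
$1/(2+\gamma_k)$&$5/13$&$9/22$&$19/43$&$69/145$&$251/511$\\
&0.385&0.409&0.442&0.476&0.491
\end{tabular}
\end{center}

\paragraph{Sample size requirement.}
The estimator is uniformly consistent once $np/\log m\to\infty$ and $r\to0$.
Order $\log m$ responses per item on average are already needed for every item
to be answered at all.

\paragraph{Strength of the selection.}
Theorem~\ref{thm:upper} lets the traits be an adversarial function of $S_t$,
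while Theorem~\ref{thm:lower} holds for any fixed $\nu>0$. Bounding the selection
bias by a small constant therefore does not improve the rate.

\subsection{Erd\H{o}s--R\'enyi sampling}\label{sec:er}

In the Erd\H{o}s--R\'enyi design, a constant fraction of the responses falls into
groups of any fixed size. We may thus take $k$ as large as we like.

\begin{theorem}\label{thm:er}
Consider the Erd\H{o}s--R\'enyi design.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1/2)$ there is a $k$ such that, with
probability at least $1-m^{-10}$, Algorithm~\ref{alg:main} satisfies
$\|\hth-\ts\|_\infty\le C[(\log(m)/(np))^{\alpha}+r]$. Here $C$ depends only on
$\alpha$ and $\kappa$.
\item[(b)] For all $A\ge2$ and $\nu\in(0,1)$ there is a $B$ such that, if
$mp\le A$, $m\ge B$ and $np\ge B\log m$, then
\[
\inf_{\hth}\,\sup\ \P\Big[\|\hth-\ts\|_\infty\ge
A\sqrt{\frac{\log m}{np}}\Big]\ge\frac12 .
\]
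\end{enumerate}
\end{theorem}

\paragraph{Comparison with \citet{ym}.}
Part (a) contains the setting of their open problem, in which the traits are
fixed and each user-item pair is observed independently. It keeps their
condition $mp\ge2$ and uses no prior. Compared with their theorem for the Rasch
model, it loses an arbitrarily small amount in the exponent and it needs
\eqref{eq:spread}. Part (b) shows that under self-selection some loss in the rate
is unavoidable. The next result shows that, with a fixed number of responses,
some condition on the bank is unavoidable too.

\subsection{Limits of identification}\label{sec:ident}

Call $\theta$ and $\theta'$ \emph{indistinguishable} if each can be combined with
a $\nu$-mild selection so that the data have the same law, for every $n$.

\begin{proposition}\label{prop:ident}
Fix $\nu\in(0,1)$ and consider the fixed-size design.
\begin{enumerate}
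\item[(a)] Let $k\le3\le m$. There is a $\xi>0$, depending only on $\nu$, such
that every $\theta\in[0,1]^m$ is indistinguishable from the vector with entries
$\theta_i+\xi\theta_i(1-\theta_i)$.
\item[(b)] Let $k$ be arbitrary and let $u\in(0,1)$ be irrational. There is a
$\xi>0$, depending only on $k$, $u$ and $\nu$, such that every vector in
$\{0,u,1\}^m$ is indistinguishable from the one with $u$ replaced by $u+\xi$.
\end{enumerate}
\end{proposition}

For equally spaced $\theta$, small $\xi$ and large $m$, both vectors in (a) lie in
$\Theta(r)$. Four responses per user are therefore necessary and sufficient for
consistent estimation.

\section{Discussion}

We have found the minimax rate for item estimation in the 2PL model with user
discrimination and sparse, self-selected responses. Several questions remain.
\begin{itemize}
\item \textbf{Practical estimation and inference.} Our constants are large, and
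we have not tested the estimator numerically. A simpler estimator with the same
rate, and a distributional theory for it, would be valuable.
\item \textbf{Other regimes.} We do not determine the rate when $\delta$ is much
smaller than $r$, or when $k$ grows with $n$. Our lower bounds use self-selection
and make no claim about sampling that is known to be independent of the traits.
\item \textbf{Other IRT models.} The weights \eqref{eq:weights} rely only on the
pattern probabilities being exponential in one user trait. This also holds when
the discriminations belong to the items. There, however, each item has two
parameters, and the sign property behind our local step is lost.
\end{itemize}

\appendix

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:basic} records the basic properties of random groups.
Sections~\ref{sec:upper} and~\ref{sec:lower} deduce the main results from five
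lemmas, which are proved in Appendices~\ref{sec:upperproofs}
and~\ref{sec:lowerproofs}.

\subsection{Properties of random groups}\label{sec:basic}

A \emph{tuple} is an ordered $k$-tuple of distinct items. We may assume that $m$
is larger than any given constant. Indeed, Theorem~\ref{thm:upper} is trivial
unless $C_0(\delta+r)\le\eps_0$, and $r\ge\log^2(m)/m$. Under either reference
law, $\E\lfloor|S_t|/k\rfloor\asymp mp$. By symmetry and the density bound,
\begin{equation}\label{eq:incl}
\P[I\text{ is a group of user }t]\asymp pm^{1-k}\qquad\text{for every tuple }I .
\end{equation}

\begin{fact}\label{fact:means}
Condition on the traits and the groups of a user, and let $I$ be one of the
groups. In each formula below, $\omega$ denotes some positive number with
$\omega\asymp1$.
\begin{enumerate}
\item[(a)] $\E U=\omega\,(\ts_{i_1}-\ts_{i_2})$ and
$\E Y=\omega\,\Lambda_I(\ts)$.
\item[(b)] Suppose $\ts_I=z\one+\eta y+\Delta$ with $z\in[0,1]$,
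$y\in[-1,2]^k$ and $\|\Delta\|_\infty\le\eta\le1$. Then
\[
\E\,w_{X_I}(y)=\omega\,\ip{v(y)}{\Delta}
+O\big(\eta^{M-1}+\eta\|\Delta\|_\infty\big).
\]
\end{enumerate}
\end{fact}

\begin{proof}
For traits $(a,\zeta)$, the pattern $x$ has probability
$e^{a\ip{x}{\ts_I}-a\zeta|x|}/\prod_j(1+e^{a(\ts_{i_j}-\zeta)})$. Applying this
formula to the first two or four responses, and then the mean value theorem,
gives (a). In (b), the probability of $x\in\mathcal X$ is a number of order one,
the same for all $x\in\mathcal X$, times
\[
e^{a\eta\ip{x}{y}}e^{a\ip{x}{\Delta}}
=e^{a\eta\ip{x}{y}}+a\ip{x}{\Delta}+O(\eta\|\Delta\|_\infty).
\]
A divided difference at $M$ distinct nodes annihilates polynomials of degree at
most $M-2$. So $\sum_xw_x(y)\ip{x}{y}^j=0$ for $j\le M-2$ and generic $y$, and by
continuity for all $y$. Hence $\sum_xw_x(y)e^{a\eta\ip{x}{y}}=O(\eta^{M-1})$.
\end{proof}

\begin{lemma}\label{lem:conc}
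Fix a batch of $n'$ users, a set $\mathcal T$ of tuples and a function $f(I,x)$
with $|f|\le1$. Let $N$ be the number of groups in the batch that belong to
$\mathcal T$, and let $\Sigma$ be the sum of $f(I,X_I)$ over them. Put
$\mu=n'pm^{1-k}|\mathcal T|$. Each of the following holds with probability at
least $1-m^{-20}$.
\begin{enumerate}
\item[(a)] If one item belongs to all tuples of $\mathcal T$ and
$\mu\ge C\log m$, then $N\asymp\mu$ and
$|\Sigma-\E\Sigma|\lesssim\sqrt{\mu\log m}$.
\item[(b)] $|\Sigma-\E[\Sigma\mid\text{groups, traits}]|\lesssim\sqrt{N\log m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The groups of a user are disjoint. In (a), each user therefore contributes at
most one term, and $\E N\asymp\mu$ by \eqref{eq:incl}. Apply Bernstein's
inequality across users to $N$ and to $\Sigma$. In (b), the terms are
conditionally independent, and Hoeffding's inequality applies.
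\end{proof}

Each batch is independent of the earlier ones, so $\mathcal T$ and $f$ may depend
on earlier batches. The last fact lets us locate a root without knowing the
factors $\omega$.

\begin{fact}\label{fact:root}
Suppose $Z(u)=\omega_u(u^\star-u)+O(h)$, with $\omega_u\asymp1$, for all $u$ in a
finite family that contains a point within $O(h)$ of $u^\star$. Then every
minimizer $\hat u$ of $|Z|$ satisfies $|\hat u-u^\star|=O(h)$.
\end{fact}

\begin{proof}
We have $|\hat u-u^\star|\lesssim|Z(\hat u)|+h$ and $\min|Z|\lesssim h$.
\end{proof}

\subsection{Analysis for the upper bound}\label{sec:upper}

\begin{lemma}[Pilot estimate]\label{lem:pilot}
For every $\eps_0>0$ there is a $C'=C'(k,\kappa,\eps_0)$ with the following
property. If $r\le1/C'$, then from $\lceil C'\log(m)/p\rceil$ users one can
compute in polynomial time a vector $\hth\in[0,1]^m$ such that
$\|\hth-\ts\|_\infty\le\eps_0$ with probability at least $1-m^{-12}$.
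\end{lemma}

In the next two lemmas the input of Algorithm~\ref{alg:round} satisfies
\begin{equation}\label{eq:input}
\|\hth-\ts\|_\infty\le\eps\le\eps_0,\qquad r\le\rho\eps .
\end{equation}

\begin{lemma}[Local step]\label{lem:local}
There is a step size $\tau$ with the following property. For every $\rho$ there
are $T$ and $\beta$ such that, if $C_2$ is large enough and $\eps_0$ is small
enough, then with probability at least $1-m^{-12}$ the output $\vartheta$ of
Step~1 satisfies
\begin{equation}\label{eq:cells}
|\ts_i-\vartheta_i-d_b|\le C\rho\eps\qquad(i\in\mathcal C_b,\ 0\le b\le L)
\end{equation}
for some numbers $d_b$ with $|d_b|\le C\eps$. The constant $C$ does not depend on
$\rho$.
\end{lemma}

\begin{lemma}[Global step]\label{lem:global}
There is a $C_1$ with the following property. For all $\rho$ and $\beta$, if $C_2$
is large enough, $\eps_0$ is small enough and \eqref{eq:cells} holds with
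$|d_b|\le C\eps$, then with probability at least $1-m^{-12}$ the output of Step~2
has $\ell_\infty$ error $O(\rho\eps)$. The implied constant does not depend on
$\rho$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:upper} and Theorem~\ref{thm:er}(a)}

If $C_0(\delta+r)>\eps_0$, the error is at most $1\lesssim\delta+r$. So assume
the opposite. Choose $\rho$ so that the error in Lemma~\ref{lem:global} is at
most $\eps/2$, and then choose $T,\beta,C_2,\eps_0$ as the lemmas require. For
large $C_0$, Lemma~\ref{lem:pilot} applies with at most $n/2$ users, and
$r\le\rho\eps$ in every round. By induction, \eqref{eq:input} holds at the start
of each round, and the final error is less than $C_0(\delta+r)$.

The batch sizes grow geometrically, so the rounds together use
$O\big(\log(m)/(p(C_0\delta)^{2+\gamma})\big)=O(n/C_0^{2+\gamma})$ users. This is
at most $n/2$ for large $C_0$. There are $O(\log m)$ rounds because $r\ge1/m$, so
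the total failure probability is at most $m^{-10}$. Each round consists of
averaging and solving one linear system of size $O(m)$. This proves
Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:er}(a), choose $k$ with $1/(2+\gamma_k)\ge\alpha$, which is
possible because $\gamma_k\to0$. The claim follows if $np\ge\log m$ and is
trivial otherwise. \qed

\subsection{Analysis for the lower bounds}\label{sec:lower}

Here we describe a user by $(a,b)$, where $b=a\zeta$, ranging over
$\Omega=[1,2]\times[0,1]$. For $j$ items with parameters $y\in[0,1]^j$ and for
$x\in\{0,1\}^j$, let
\[
P_y(x\mid a,b)=\frac{e^{a\ip{x}{y}-b|x|}}{Z_y(a,b)},\qquad
Z_y(a,b)=\prod_{l=1}^j(1+e^{ay_l-b}),\qquad
P_y(x)=\int_\Omega P_y(x\mid a,b)\,da\,db .
\]
Say that $y'$ \emph{imitates} $y$ if there is a function $\psi$ on $\Omega$ with
$\|\psi\|_\infty\le\nu$ and
\[
\int_\Omega P_{y'}(x\mid a,b)\,(1+\psi(a,b))\,da\,db=P_y(x)
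\qquad\text{for all }x .
\]
Summing over $x$ shows that $1+\psi$ is then a probability density. Fix a smooth
probability density $\phi$ with compact support in $(1,2)$, and put
$\Phi(\lambda)=\int e^{a\lambda}\phi(a)\,da$. Define also
\[
\sep(y)=\min_{x\in\{0,1\}^j}\ \prod_{x'\ne x,\ |x'|=|x|}|\ip{x-x'}{y}| .
\]

\begin{lemma}[Imitation]\label{lem:imitate}
There is a $c_j>0$, depending only on $j$, such that $y'\in[0,1]^j$ imitates
$y\in[0,1]^j$ under either of the following conditions.
\begin{enumerate}
\item[(a)] There are polynomials $q_0,\dots,q_j$ of degree less than $2^j$, with
coefficients at most $c_j\nu$ in absolute value, such that for all $x$,
\begin{equation}\label{eq:interp}
q_{|x|}(\ip{x}{y'})=\frac{P_y(x)-P_{y'}(x)}{\Phi(\ip{x}{y'})} .
\end{equation}
\item[(b)] $\|y-y'\|_\infty\le c_j\nu\sep(y')$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Volume of near coincidences]\label{lem:volume}
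For $k\ge4$ and $\eps>0$, the set $\{y\in[0,1]^k:\sep(y)\le\eps\}$ has volume at
most $C\eps^{\gamma_k}$, where $C$ depends only on $k$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:er}(b)}

Let $\eps\le1/2$ and $\theta\in[0,1]^m$. For each $i$ with $\theta_i\le1/2$, let
$\theta^{(i)}$ be $\theta$ with its $i$th entry increased by $\eps$. Call a set
$S\ni i$ \emph{exposed} for $i$ if $\eps>c_{|S|}\nu\sep(\theta^{(i)}_S)$.

Under all hypotheses, $S_t$ has the reference law. Under $\P_0$ the item
parameters are $\theta$, and $(a_t,b_t)$ is uniform on $\Omega$ and independent of
$S_t$. Under $\P_i$ the item parameters are $\theta^{(i)}$. If $S_t$ contains $i$
and is not exposed, then $(a_t,b_t)$ has the conditional density $1+\psi$ with
which $\theta^{(i)}_{S_t}$ imitates $\theta_{S_t}$. Otherwise it is uniform.
These selections are $\nu$-mild.

Given $S_t$, the responses have the same law under $\P_i$ and $\P_0$ unless $S_t$
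is exposed. In that case the traits have the same law and only one response
probability changes. By data processing, the Kullback--Leibler divergence is then
at most $C\eps^2$, with an absolute constant $C$. Writing $\pi_i$ for the
reference probability that $S$ is exposed given $i\in S$, the laws of the data
satisfy
\[
\mathrm{KL}(\P_i\,\|\,\P_0)\le Cnp\,\eps^2\pi_i .
\]

Now draw the entries of $\theta$ independently and uniformly from $[0,1]$. On the
event $\theta_i\le1/2$, the vector $\theta^{(i)}_S$ has density at most one on the
cube. Hence $\E[\pi_i\one\{\theta_i\le1/2\}]\le\pi(\eps)$, where
\[
\pi(\eps)=\sum_j\P\big[|S|=j\mid i\in S\big]\,
\operatorname{vol}\{y\in[0,1]^j:\sep(y)<\eps/(c_j\nu)\}.
\]
With probability tending to one as $m\to\infty$, at least $0.4m$ entries are at
most $1/2$, and every interval $E$ of length at least $\log^2(m)/m$ contains
between $m|E|/2$ and $2m|E|$ entries. All the $\theta^{(i)}$ then lie in
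$\Theta(r)$, because $\kappa\ge4$. By Markov's inequality, with probability at
least $1/2$, at most $0.1m$ indices have $\theta_i\le1/2$ and
$\pi_i>20\pi(\eps)$. Fix a $\theta$ with all these properties.

We obtain at least $m/4$ hypotheses, at mutual $\ell_\infty$ distance $\eps$,
with $\mathrm{KL}(\P_i\|\P_0)\le20Cnp\,\eps^2\pi(\eps)$. Suppose that this is at
most $\frac14\log m$ and that $m$ is large. By Fano's inequality, every estimator
then has error at least $\eps/2$, with probability at least $1/2$, under one of
the hypotheses.

In the fixed-size design, Lemma~\ref{lem:volume} gives
$\pi(\eps)\le C(k,\nu)\eps^\gamma$. We may therefore take $\eps=2c\delta$ for a
small $c$, which proves Theorem~\ref{thm:lower}.

In the Erd\H{o}s--R\'enyi design with $mp\le A$, the conditional mean of $|S|$ is
at most $A+1$. For each $j$, $\sep>0$ almost everywhere on $[0,1]^j$. So
$\pi(\eps)\to0$ as $\eps\to0$, uniformly in $m$ and $p$. For large $B$ we may take
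$\eps=2A\sqrt{\log(m)/(np)}$, which proves Theorem~\ref{thm:er}(b). \qed

\subsubsection{Proof of Proposition~\ref{prop:ident}}

It suffices to show that one vector imitates the other on every $k$-set $S$.

(a) Let $k=3$, $g(u)=u+\xi u(1-u)$ with $\xi\le1/2$, $y=\theta_S$ and
$y'_l=g(y_l)$. Let $\sigma$ and $\sigma'$ be the sums of the entries of $y$ and
$y'$. For $|x|=s$ we have $\ip{x}{y}=\Gamma_s(\ip{x}{y'})$, where
\[
\Gamma_0(\lambda)=\lambda,\quad\Gamma_1(\lambda)=g^{-1}(\lambda),\quad
\Gamma_2(\lambda)=\sigma-g^{-1}(\sigma'-\lambda),\quad
\Gamma_3(\lambda)=\lambda+\sigma-\sigma' .
\]
On the convex hull of the nodes $\{\ip{x}{y'}:|x|=s\}$, the map $\Gamma_s$ is
within $O(\xi)$ of the identity in $C^2$ norm. Let
$F_{s,y}(\lambda)=\int_\Omega e^{a\lambda-bs}Z_y^{-1}\,da\,db$. The right side of
\eqref{eq:interp} is the value at $\ip{x}{y'}$ of
$(F_{s,y}\circ\Gamma_s-F_{s,y'})/\Phi$, a function of $C^2$ norm $O(\xi)$. There
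are at most three nodes for each $s$. By Newton's formula, the interpolating
polynomial has coefficients $O(\xi)$, however close the nodes are.
Lemma~\ref{lem:imitate}(a) applies for small $\xi$. For $k<3$, delete items at
random from the triples.

(b) Let $y'\in\{0,u,1\}^k$, and let $y$ have $u+\xi$ in place of $u$. Since $u$ is
irrational, two patterns with the same $|x|$ and the same node $\ip{x}{y'}$ have
the same number of ones at each of the three values. So they impose the same
condition \eqref{eq:interp}. Distinct nodes are separated by a constant depending
on $k$ and $u$, and the right side of \eqref{eq:interp} is $O(\xi)$. Lagrange
interpolation and Lemma~\ref{lem:imitate}(a) finish the proof. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{sec:upperproofs}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{sec:pilot}

Let $J$ be a large power of two, chosen in terms of $\eps_0$. Implied constants
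do not depend on $J$. We use two batches of $n'$ users each, where $n'p/\log m$ is
large in terms of $J$, and we assume $r\le1/J$. Let $q_b$ be the
$\lfloor bm/J\rfloor$th smallest entry of $\ts$, and let $q_0=0$. By
\eqref{eq:spread}, $q_b-q_{b-1}=O(1/J)$ and $1-q_J\le1/J$.

\paragraph{Approximate ordering.}
From the first batch form the antisymmetric matrix
\[
\widehat A=\frac{m}{n'p}\sum_{\text{groups }I}
U\,(e_{i_1}e_{i_2}^\top-e_{i_2}e_{i_1}^\top),
\]
where the $e_i$ are the standard basis vectors. By \eqref{eq:incl} and
Fact~\ref{fact:means}(a), its mean has entries
$A_{ij}=\omega_{ij}(\ts_i-\ts_j)$ with $\omega_{ij}\asymp1$. In particular
$|A_{ij}|\le C_A$ for a constant $C_A$.

The contribution $Z_t$ of one user to the sum has norm at most one, and
$Z_tZ_t^\top=Z_t^\top Z_t$ is diagonal with expected entries $O(p)$. The matrix
Bernstein inequality \citep[Theorem~6.1.1]{tropp} gives
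$\|\widehat A-A\|\lesssim m\sqrt{\log(m)/(n'p)}$ with probability at least
$1-m^{-20}$. We may assume that this is at most $m/J^{10}$. By convex programming,
find an antisymmetric $\widetilde A$ with entries in $[-C_A,C_A]$ and
$\|\widetilde A-\widehat A\|\le2m/J^{10}$.

The \emph{score} of an ordering $\succ$ under $A$ is $\sum_{i\succ j}A_{ij}$. Cut
any ordering into $J^5$ consecutive pieces of nearly equal size. Pairs inside
pieces contribute $O(m^2/J^5)$ to the score, under both $A$ and $\widetilde A$.
For pairs between one piece and all lower items, the two contributions differ by
at most $m\|\widetilde A-A\|$. So the two scores of any ordering differ by
$O(m^2/J^5)$.

We use the following theorem of \citet{kms}. For each fixed $\xi>0$ there is a
polynomial-time algorithm that, given a complete directed graph with nonnegative
weights summing to one on each pair of opposite edges, finds an ordering whose
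backward weight is within a factor $1+\xi$ of the minimum. Apply it with weights
$(1+\widetilde A_{ij}/C_A)/2$ and $\xi=J^{-5}$. The score of the resulting
ordering under $A$ is within $O(m^2/J^5)$ of that of the true ordering. Hence
\begin{equation}\label{eq:inv}
\sum_{\text{inverted pairs }\{i,j\}}|\ts_i-\ts_j|\lesssim m^2/J^5 .
\end{equation}

Let the block $B_b$ consist of the items in positions
$\lfloor(b-1)m/J\rfloor+1,\dots,\lfloor bm/J\rfloor$, counted from the bottom.
Suppose that $N$ items of $B_b$ have $\ts_i\ge q_b+1/J$. Then at least $N$ items
with $\ts_j\le q_b$ lie in higher blocks, so \eqref{eq:inv} gives
$N^2/J\lesssim m^2/J^5$, that is, $N\lesssim m/J^2$. The same bound holds for the
items of $B_b$ with $\ts_i\le q_{b-1}-1/J$. Therefore
\begin{equation}\label{eq:blocks}
\frac1{|B_b|}\sum_{i\in B_b}|\ts_i-q_b|=O(1/J)\qquad(1\le b\le J).
\end{equation}

\paragraph{Recovering the scale.}
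In the second batch, let $\bar Y(b',b'',b)$ be the average of $Y$ over the groups
with $(i_1,\dots,i_4)\in B_{b'}\times B_{b''}\times B_b\times B_b$. By
Lemma~\ref{lem:conc}(a), for each of the four positions, every item of the
relevant block occupies that position in $\asymp n'p/J^3$ of these groups.
Combining \eqref{eq:blocks}, Fact~\ref{fact:means}(a) and Lemma~\ref{lem:conc}(b),
\[
\bar Y(b',b'',b)=\omega\,(q_{b'}+q_{b''}-2q_b)+O(1/J),\qquad\omega\asymp1 .
\]
Next let $\bar U(i,b)$ be the average of $U$ over the groups with $i_1=i$ and
$i_2\in B_b$. By Lemma~\ref{lem:conc}(a), \eqref{eq:incl} and \eqref{eq:blocks},
there are $\asymp n'p/J$ such groups, and the average of $|\ts_{i_2}-q_b|$ over
them is $O(1/J)$. As before, $\bar U(i,b)=\omega\,(\ts_i-q_b)+O(1/J)$.

Attach a block $b(z)$ to each $z\in\{0,1/J,\dots,1\}$ by bisection. Put $b(0)=1$
and $b(1)=J$. For neighbouring dyadic points $z',z''$, let $b((z'+z'')/2)$
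minimize $|\bar Y(b(z'),b(z''),\cdot)|$. By Fact~\ref{fact:root}, each level of
bisection adds $O(1/J)$ to the error. So $|q_{b(z)}-z|\lesssim\log(J)/J$ for all
$z$. Finally let $\hth_i$ be the $z$ that minimizes $|\bar U(i,b(z))|$.
Fact~\ref{fact:root} gives $\|\hth-\ts\|_\infty\lesssim\log(J)/J$, which is at most
$\eps_0$ for large $J$. We used $O(J^3m)$ events, each failing with probability
at most $m^{-20}$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

In this proof and the next, implied constants do not depend on $\rho$, $T$ or
$\beta$. We write $o(1)$ for a quantity that tends to zero uniformly as
$\eps\to0$, with $k,\kappa,\rho,T,\beta$ fixed. By \eqref{eq:input},
$m\ge1/r\ge1/\eps$. Thus $\eta$, $\eps/\eta$ and $1/(m\eta)$ are all $o(1)$.

\paragraph{Step 1: a coercive quadratic form.}
We first show that no coordinate $v_j$ is the zero polynomial. Choose $y$ so that
the nodes $\ip{x}{y}$, $x\in\mathcal X$, are distinct, with $y_j$ so large that
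the nodes with $x_j=1$ lie to the right of those with $x_j=0$. Consider the
polynomial of degree at most $M-1$ that takes the value $x_j$ at $\ip{x}{y}$. It
is not constant, and by Rolle's theorem its derivative has at least $M-2$ zeros.
Its degree is therefore $M-1$. Its leading coefficient is $v_j(y)/V(y)$, so
$v_j(y)\ne0$.

Also $v(y+u\one)=v(y)$ for all $u\in\R$. So $v_j$ does not vanish identically on
any hyperplane $\{y_j=u\}$. It follows that the polynomial
\[
D(u)=\sum_{j=1}^k\int_{[0,1]^{k-1}}v_j(y)^2\big|_{y_j=u}\prod_{l\ne j}dy_l
\]
is positive on $[0,1]$. For $f\in L^2[0,1]$ define
\[
Q(f)=\int_{[0,1]^k}\Big(\sum_{j=1}^kv_j(y)f(y_j)\Big)^2dy
=\ip{f}{Df+\mathcal Ff}_{L^2}.
\]
Here $\mathcal F$ collects the cross terms. It is a symmetric integral operator
with a polynomial kernel, so it has finite rank. By Weyl's theorem, the essential
spectrum of the nonnegative operator $D+\mathcal F$ lies in $[\min D,\infty)$.
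Its null space $\mathcal K$ therefore has finite dimension, and
\begin{equation}\label{eq:coercive}
Q(f)\ge c\operatorname{dist}_{L^2}(f,\mathcal K)^2 .
\end{equation}
Every $f\in\mathcal K$ equals $-\mathcal Ff/D$ and so is smooth. Since $Q(f)=0$,
it satisfies $\sum_jv_j(y)f(y_j)=0$ on all of $[0,1]^k$.

\paragraph{Step 2: the update is nearly linear.}
Fix a window $W$ and put $y_i=(\hth_i-z)/\eta\in[0,1]$ for $i\in W$. By
\eqref{eq:spread} and \eqref{eq:input}, $|W|\asymp m\eta$, and each interval
$E\subset[0,1]$ with $|E|\ge4\eps/\eta$ contains $\asymp|E||W|$ of the $y_i$. Let
$\Delta^l\in\R^W$ be $\ts-\vartheta$, restricted to $W$, after $l$ updates.

Suppose that $\|\Delta^l\|_\infty\le C^l\eps$, where $l<T$. Then
$\tilde y_i=y_i+o(1)$. Apply Fact~\ref{fact:means}(b) and \eqref{eq:incl} to the
mean of $G_i$. Apply Lemma~\ref{lem:conc}(a), with $\mu\asymp n'p\eta^{k-1}$, to
its fluctuation. This gives $G=H\Delta^l+\mathrm{err}$, where
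\[
H=|W|^{1-k}\sum_{\text{tuples }I\subset W}\omega_I\,v_Iv_I^\top,\qquad
v_I=\sum_{j=1}^kv_j(\tilde y_I)\,e_{i_j},\qquad\omega_I\asymp1,
\]
and
\[
\|\mathrm{err}\|_\infty\lesssim
\eta^{M-1}+o(\eps)+\sqrt{\frac{\log m}{n'p\eta^{k-1}}}\lesssim\beta\eps .
\]
The last inequality holds for large $C_2$, because $\eta^{M-1}\le\beta\eps$ and
$n'p\eta^{k-1}\gtrsim C_2\beta^\gamma\log(m)/\eps^2$. The matrix $H$ changes with
$l$. It is positive semidefinite, with $H_{ii}\lesssim1$ and
$|H_{ij}|\lesssim1/|W|$ for $i\ne j$. For $\tau,\beta\le1$, the supposition on
$\Delta^l$ therefore holds for all $l\le T$ by induction. Over all windows we use
Lemma~\ref{lem:conc} only $Tm$ times.

\paragraph{Step 3: coercivity of $H$.}
Equip $\R^W$ with the inner product $\ip{u}{u'}_W=|W|^{-1}\sum_iu_iu'_i$ and its
norm $\|\cdot\|_W$. For $f\in\mathcal K$ write $f_W=(f(y_i))_{i\in W}$, and let
$\mathcal K_W$ be the space of these vectors. We claim that
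\begin{enumerate}
\item[(i)] $\|f_W\|_W\asymp\|f\|_{C^1}$ for $f\in\mathcal K$;
\item[(ii)] $H_{ii}\ge c$ for all $i\in W$;
\item[(iii)] $\|Hg\|_\infty=o(1)\|g\|_W$ for $g\in\mathcal K_W$;
\item[(iv)] $\ip{R}{HR}_W\ge c\|R\|_W^2$ for $R\perp\mathcal K_W$.
\end{enumerate}
Cut $[0,1]$ into equal bins of length between $4\eps/\eta$ and $8\eps/\eta$, and
share each bin equally among the items whose $y_i$ it contains. This partitions
$[0,1]$ into intervals $E_i$, $i\in W$, of length $\asymp1/|W|$. Every point of
$E_i$ is within $o(1)$ of $y_i$ and of $\tilde y_i$. For $u\in\R^W$, let $\bar u$
be the step function equal to $u_i$ on $E_i$. Then
$\|\bar u\|_{L^2}\asymp\|u\|_W$.

For (i), note that $\|\overline{f_W}-f\|_\infty=o(1)\|f\|_{C^1}$ and that all
norms on $\mathcal K$ are equivalent.

Among the elements of $W^k$ with one prescribed entry, a fraction $O(1/|W|)=o(1)$
has a repeated entry. Comparing the sum that defines $H_{ii}$ with a Riemann sum
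over the intervals $E_j$ gives $H_{ii}\gtrsim D(y_i)-o(1)$, which is (ii).

For $f\in\mathcal K$ we have
$v_I^\top f_W=\sum_j(v_j(\tilde y_I)-v_j(y_I))f(y_{i_j})=o(1)\|f\|_\infty$.
Together with (i), this gives (iii).

For (iv), split the integral $Q(\bar R)$ into the boxes
$E_{i_1}\times\dots\times E_{i_k}$. On such a box, $v=v(\tilde y_I)+o(1)$. Boxes
with a repeated index contribute $O(\|R\|_W^2/|W|)$ in total. Hence
\[
Q(\bar R)\lesssim|W|^{-k}\sum_{\text{tuples }I\subset W}(v_I^\top R)^2
+o(1)\|R\|_W^2\lesssim\ip{R}{HR}_W+o(1)\|R\|_W^2 .
\]
Let $f$ be the $L^2$ projection of $\bar R$ on $\mathcal K$, so that
$\|f\|_{C^1}\lesssim\|R\|_W$. By orthogonality and \eqref{eq:coercive},
\[
\|R\|_W\le\|R-f_W\|_W\lesssim\|\bar R-f\|_{L^2}+o(1)\|R\|_W
\lesssim Q(\bar R)^{1/2}+o(1)\|R\|_W .
\]
The last two displays give (iv).

\paragraph{Step 4: contraction.}
Choose the constant $\tau\le1$ so that $\tau\|H\|\le1$. Let $\Pi$ be the
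orthogonal projection on $\mathcal K_W$. By (i),
$\|\Pi u\|_\infty\lesssim\|u\|_W$. Write $g^l=\Pi\Delta^l$ and
$R^l=\Delta^l-g^l$. By Step~2 and (iii),
\[
\Delta^{l+1}=g^l+(\mathrm{Id}-\tau H)R^l+O(\beta\eps)\quad\text{entrywise}.
\]
By (iv),
$\|(\mathrm{Id}-\tau H)R^l\|_W^2\le\|R^l\|_W^2-\tau\ip{R^l}{HR^l}_W
\le(1-c)^2\|R^l\|_W^2$, where we take $c\le1/2$. Using also (ii) and
$|H_{ij}|\lesssim1/|W|$, we obtain
\begin{align*}
\|R^{l+1}\|_W&\le(1-c)\|R^l\|_W+C\beta\eps,\\
\|R^{l+1}\|_\infty&\le(1-c)\|R^l\|_\infty+C\|R^l\|_W+C\beta\eps,\\
\|g^{l+1}-g^l\|_W&\le\|R^l\|_W+C\beta\eps .
\end{align*}
Since $\|R^0\|_\infty+\|g^0\|_W\lesssim\eps$, it follows that
\[
\|R^T\|_\infty\lesssim\big((T+1)(1-c)^T+\beta\big)\eps,\qquad
\|g^T\|_W\lesssim(1+T\beta)\eps .
\]
Choose $T\ge1$ with $(T+1)(1-c)^T\le\rho$, and put $\beta=\rho/T$. By (i),
$\Delta^T_i=f(y_i)+O(\rho\eps)$ for some $f$ with $\|f\|_{C^1}\lesssim\eps$. On a
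cell, the $y_i$ lie in an interval of length $\rho$. Taking $d_b$ to be a value of
$f$ on that interval proves \eqref{eq:cells}. \qed

\subsection{Proof of Lemma~\ref{lem:global}}

\paragraph{Estimating second differences.}
Fix $0<b<L$ and put $u_b^\star=d_{b^-}+d_{b^+}-2d_b$. By \eqref{eq:cells}, for a
large enough $C_1\ge1$ we have $|u_b^\star|\le C_1\eps$ and
\begin{equation}\label{eq:second}
|\Lambda_I(\ts)-\Lambda_I(\vartheta)-u_b^\star|\le h/2
\quad\text{whenever }(i_1,\dots,i_4)\in
\mathcal C_{b^-}\times\mathcal C_{b^+}\times\mathcal C_b\times\mathcal C_b .
\end{equation}
Fix a grid point $u$, and let $\mathcal T$ be the set of tuples that enter
$\bar Y(b,u)$. By \eqref{eq:second}, $\Lambda_I(\ts)=u_b^\star-u+O(h)$ on
$\mathcal T$. Conversely, $\mathcal T$ contains every tuple in these cells with
$|\Lambda_I(\ts)-(u_b^\star-u)|\le h/2$.

We count such tuples. Choose $i_1,i_2,i_3$ with true parameters within $\ell/10$
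of the centres of the intervals of $\mathcal C_{b^-}$, $\mathcal C_{b^+}$ and
$\mathcal C_b$. There are $\gtrsim m\ell$ choices for each, and they belong to
those cells because $\eps=o(\ell)$. Since $b^-+b^+=2b$, the number
$\ts_{i_1}+\ts_{i_2}-\ts_{i_3}-(u_b^\star-u)$ is within $3\ell/10+O(\eps)$ of the
centre for $\mathcal C_b$. Every item whose parameter is within $h/2$ of this
number therefore lies in $\mathcal C_b$. As $h\ge r\ge\log^2(m)/m$,
\eqref{eq:spread} provides $\gtrsim mh$ such items $i_4\ne i_3$.

So each of $\gtrsim m\ell$ items is the first entry of $\gtrsim m^{k-1}\ell^2h$
tuples of $\mathcal T$. Because $k\ge4$, we have
$\ell^3\ge c'\eps^{3/(M-1)}\ge c'\eps^\gamma$, where $c'>0$ depends on $k$, $\rho$
and $\beta$. Thus
\[
n'p\ell^2h\ge n'p\ell^3h\ge c'\rho\,C_2\log(m)/\eps .
\]
For large $C_2$, Lemma~\ref{lem:conc}(a) applies to each first entry separately.
The number $N$ of groups in $\mathcal T$ then satisfies
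$N\gtrsim m\,n'p\ell^3h$. Since $m\ge1/\eps$, this gives $N\ge\log(m)/h^2$ for
large $C_2$. By Lemma~\ref{lem:conc}(b) and Fact~\ref{fact:means}(a),
\[
\bar Y(b,u)=\omega\,(u_b^\star-u)+O(h),\qquad\omega\asymp1 .
\]
A union bound over $O(m^2/\rho)$ events makes this hold for all $b$ and $u$.
Fact~\ref{fact:root} yields $|\hat u_b-u_b^\star|=O(h)$ for all $b$.

\paragraph{Recovering the offsets.}
Let $f\in\R^{L+1}$ satisfy $f_0=f_L=0$, and let $0<b<L$ maximize $|f_b|$. One of
$b^-,b^+$ is $0$ or $L$, so
\begin{equation}\label{eq:max}
\|f\|_\infty\le|f_{b^-}+f_{b^+}-2f_b| .
\end{equation}
In particular the linear system of Step~2(b) has a unique solution. Now apply
\eqref{eq:max} to $f_b=d_b-\hat d_b-d_0-(d_L-d_0)b/L$. Its second differences are
$u_b^\star-\hat u_b$, so $\|f\|_\infty=O(h)$. For $i\in\mathcal C_b$ we have
$b/L=\ts_i+o(1)$, and so \eqref{eq:cells} gives
\[
\vartheta_i+\hat d_b=-d_0+(1+d_0-d_L)\,\ts_i+O(\rho\eps).
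\]
The slope is $1+O(\eps)$. By \eqref{eq:spread}, $\min_i\ts_i\le r$ and
$\max_i\ts_i\ge1-r$, and $r\le\rho\eps$. Rescaling to minimum $0$ and maximum $1$
therefore leaves an error of $O(\rho\eps)$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{sec:lowerproofs}

\subsection{Proof of Lemma~\ref{lem:imitate}}

The functions $e^{-bs}$, $0\le s\le j$, are linearly independent on $[0,1]$. So
there are bounded functions $\chi_0,\dots,\chi_j$ with
$\int_0^1e^{-bs'}\chi_s(b)\,db=\one\{s=s'\}$. Put
\[
\psi(a,b)=Z_{y'}(a,b)\sum_{s=0}^j\chi_s(b)\,
\big[q_s(-\partial_a)\phi\big](a).
\]
Integration by parts gives
$\int e^{a\lambda}[q_s(-\partial_a)\phi](a)\,da=q_s(\lambda)\Phi(\lambda)$. By
\eqref{eq:interp},
\[
\int_\Omega P_{y'}(x\mid a,b)\,\psi(a,b)\,da\,db
=q_{|x|}(\ip{x}{y'})\,\Phi(\ip{x}{y'})=P_y(x)-P_{y'}(x).
\]
Moreover $\|\psi\|_\infty$ is at most a constant depending on $j$ times the
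largest coefficient of the $q_s$. This proves (a).

In (b) we may assume $\sep(y')>0$, since otherwise $y=y'$. The right side of
\eqref{eq:interp} is $O(\|y-y'\|_\infty)$. The denominators in Lagrange's
interpolation formula are, up to sign, the products in the definition of
$\sep(y')$. So \eqref{eq:interp} has a solution with coefficients
$O(\|y-y'\|_\infty/\sep(y'))$, with constants depending only on $j$. After
decreasing $c_j$, (b) follows from the argument for (a). \qed

\subsection{Proof of Lemma~\ref{lem:volume}}

The exponent is an integrability threshold of a hyperplane arrangement. Such
thresholds are known to be minimal ratios of codimension to multiplicity; see
\citet{mustata} for the complex case. We show that the minimum is attained where
all $k$ parameters coincide, and then compute the volume directly.

Fix $x\in\{0,1\}^k$ with $s=|x|\in\{1,\dots,k-1\}$; the other two patterns give an
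empty product. Let $\mathcal A=\{x-x':x'\ne x,\ |x'|=s\}$. This set has at most
$M-1$ elements and spans $\one^\perp$. By a union bound over $x$, it suffices to
bound the volume of the set where
$\prod_{\alpha\in\mathcal A}|\ip{\alpha}{y}|\le\eps$.

\paragraph{Step 1: a subspace $\mathcal L$ of dimension $1\le d\le k-2$ contains
fewer than $d/\gamma$ elements of $\mathcal A$.}
Let $N$ be the number of patterns of weight $s$ in the affine space
$x+\mathcal L$. We must show that $(N-1)/d<(M-1)/(k-1)$. We use two bounds.

First, $N\le2^d$, because some $d$ coordinates determine a point of
$x+\mathcal L$.

Second, $\mathcal L^\perp$ has dimension at least two, so it contains a vector
with two different entries, say the first two. The patterns of weight $s$ include
$\binom{k-2}{s-1}$ disjoint pairs that differ by exchanging these two coordinates.
At most one member of each pair lies in $x+\mathcal L$. Hence
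\[
N\le\binom ks-\binom{k-2}{s-1}
=\binom{k-2}{s-2}+\binom{k-2}{s-1}+\binom{k-2}{s}.
\]
By the symmetry and unimodality of binomial coefficients, the right side is
largest at $s=\lfloor k/2\rfloor$. There it equals
$M\big(1-\frac{s(k-s)}{k(k-1)}\big)<3M/4$.

Put $d_0=3(k-1)/4$. If $d\ge d_0$, the second bound gives
$N-1<3(M-1)/4\le d(M-1)/(k-1)$. Now let $d<d_0$. For $k=4,5$ we have $d\le2$, and
$(2^d-1)/d\le3/2<5/3\le(M-1)/(k-1)$. For $k\ge6$ we have $\frac43\,2^{d_0}\le M$.
Indeed, this holds for $k=6$ and $k=7$, and increasing $k$ by two multiplies the
left side by $2^{3/2}$ and the right side by more than $3$. Since $(2^d-1)/d$
increases in $d>0$,
\[
\frac{N-1}{d}\le\frac{2^{d_0}-1}{d_0}
=\frac43\cdot\frac{2^{d_0}-1}{k-1}<\frac{M-1}{k-1}.
\]

\paragraph{Step 2: integration.}
Given $y\in[0,1]^k$, choose a basis $\alpha_1,\dots,\alpha_{k-1}$ of $\one^\perp$
greedily: $\alpha_j$ minimizes $|\ip{\alpha}{y}|$ among the $\alpha\in\mathcal A$
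outside the span of $\alpha_1,\dots,\alpha_{j-1}$. Put
$z_j=|\ip{\alpha_j}{y}|/k$, so that $0\le z_1\le\dots\le z_{k-1}\le1$. Let $n_j$ be
the number of elements of $\mathcal A$ in the span of $\alpha_1,\dots,\alpha_j$,
with $n_0=0$. The greedy choice gives
\[
\prod_{\alpha\in\mathcal A}|\ip{\alpha}{y}|\ge
\prod_{j=1}^{k-1}z_j^{\,n_j-n_{j-1}} .
\]
There are finitely many possible bases. For each fixed basis, the map
$y\mapsto(z_j)_j$ sends Lebesgue measure on the cube to a measure with bounded
density. Substitute $z_j=u_ju_{j+1}\cdots u_{k-1}$ with $u\in[0,1]^{k-1}$. The
Jacobian is $\prod_ju_j^{j-1}$, and the last product above becomes
$\prod_ju_j^{n_j}$. So it suffices to bound
\[
\int_{[0,1]^{k-1}}\one\Big\{\prod_ju_j^{n_j}\le\eps\Big\}\prod_ju_j^{j-1}\,du .
\]
Since $(k-1)/n_{k-1}\ge\gamma$, for every $A>0$ we have
$\int_0^1\one\{u^{n_{k-1}}\le A\}u^{k-2}\,du\le\min(1,A)^{(k-1)/n_{k-1}}\le
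A^\gamma$. Integrating over $u_{k-1}$ first, the integral is thus at most
\[
\eps^\gamma\prod_{j=1}^{k-2}\int_0^1u_j^{\,j-1-\gamma n_j}\,du_j .
\]
Each factor is finite, because $\gamma n_j<j$ by Step~1. \qed

\end{document}
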